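# Task Interpolation Squares the Generalization Rate of Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learning with task interpolation (MLTI) trains a few-shot learner on mixtures of pairs of tasks, and is designed for problems in which tasks are scarce. However, its generalization bound, due to Yao, Zhang and Finn, decays only as $n^{-1/2}+N^{-1/2}$ for $n$ tasks with $N$ examples each. We analyze the exact MLTI objective and obtain rates beyond even the $1/n$ rate of optimistic bounds. For centered Gaussian episodes and any scale-stable class of meta-learners of pseudo-dimension $D$, the test risk is at most the MLTI training loss plus $(D/n)^2$, up to logarithmic factors. This holds for every $N$ and every input dimension, and the term $(D/n)^2$ cannot be improved. For the linear prototypical network on centered log-concave episodes, the additive term disappears once $n$ exceeds a constant multiple of the feature rank. Lower bounds show that ordinary meta-training and mixing within individual tasks have no such guarantees.

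## 1 Introduction

A meta-learner uses earlier tasks to learn how to solve a new one from a few examples. Tasks play the role of its training sample, and they are often expensive to collect. MLTI (Yao, Zhang and Finn, 2022) responds by training on convex combinations of pairs of tasks. This turns $n$ tasks into about $n^2$ dependent pairs, and it is natural to ask how many independent tasks these pairs are worth.

The main theorem of that paper starts from a second-order approximation of the MLTI loss. For predictors whose approximate regularizer is at most $\gamma$, it bounds the gap between training and test risk, with probability $1-\delta$, by a multiple of

$$
\kappa\left(\sqrt{\frac{R+U}{N}}+\sqrt{\frac{R+U}{n}}\right)+\sqrt{\frac{\log(n/\delta)}{N}}+\sqrt{\frac{\log(1/\delta)}{n}},
\qquad \kappa=\max\left\{\left(\frac{\gamma}{\rho}\right)^{1/4},\left(\frac{\gamma}{\rho}\right)^{1/2}\right\}. \tag{1}
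$$

Here $R$ bounds the feature rank, $U$ bounds the whitened task means, and $\rho$ is a retentiveness constant. A parallel theorem treats prototypical networks. Without any interpolation, relative deviation bounds already give order $1/n$, up to logarithms, when the training error is small. A proof that MLTI improves the dependence on the number of tasks must therefore go below $1/n$.

We obtain such a proof in two steps. First, a learner can hide its errors from the interpolated tasks only if those errors are extremely rare or are concentrated on a small set of parent tasks. Second, for Gaussian episodes, hiding an error region of probability $\varepsilon$ requires a set of parents of probability about $\sqrt\varepsilon$. Hence about $D/\sqrt\varepsilon$ tasks suffice, in place of $D/\varepsilon$.

Our contributions are as follows.

1. We prove bounds of order $n^{-2}$, up to logarithms, for exact MLTI with gradient-based and metric-based learners (Theorem 1).
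2. In the model underlying (1), we remove $\rho$, $U$ and $N$, and obtain a rate of $R/n$ for the exact loss (Theorem 2).
3. For the linear prototypical network, we prove a purely multiplicative bound (Theorem 3).
4. We separate MLTI from ordinary training and from mixing within tasks, and show that our Gaussian rate is tight up to logarithms (Theorem 4).

The rates below $1/n$ use distributional assumptions different from those of (1). Theorem 2 needs no such assumptions.

## 2 Preliminaries

**Problem statement.** We observe i.i.d. tasks $\mathcal T_1,\dots,\mathcal T_n$, where $n\ge2$ and each task is a dataset of $N$ labeled examples. To draw an *episode* from a task, order its classes uniformly at random, select distinct support and query examples, and concatenate them into a vector $X$. The position of an example determines its label. Let $Q$ be the law of an episode from a fresh task.

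A meta-learner $\theta$ adapts on the support examples and incurs a query loss $\ell_\theta(X)\in[0,1]$. Its test risk is $\mathcal R(\theta)=\mathbb E_Q\,\ell_\theta(X)$. Let $D\ge1$ bound the pseudo-dimension of $\{\ell_\theta\}$ on the linear span of the support of $Q$. For zero-one losses this is the VC dimension. For $\delta\in(0,1)$, put

$$\Gamma=D\log n+\log(1/\delta).$$

**Gradient-based meta-learning.** In MAML (Finn et al., 2017), $\theta$ is an initialization. The loss $\ell_\theta$ is evaluated after gradient steps on the support set.

**Metric-based meta-learning.** In ProtoNet (Snell et al., 2017), $\theta$ defines an embedding. A query is assigned to the class with the nearest mean embedded support example.

Throughout, the mixing weight is $\lambda\sim\mathrm{Beta}(\alpha,\beta)$. Positive constants $c,C$ depend only on $\alpha,\beta$ and on their subscripts, and may change between occurrences. We make the usual measurability assumptions on suprema.

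## 3 The Exact Loss of Task Interpolation

We study the non-label-sharing scenario, with mixing at the input or at a frozen layer. For independently drawn episodes $X_i,X_j$ of tasks $i,j$, the cross-task objective is

$$
\widehat L(\theta)=\frac1{n(n-1)}\sum_{i\ne j}\mathbb E\left[\ell_\theta\big(\lambda X_i+(1-\lambda)X_j\big)\,\middle|\,\mathcal T_i,\mathcal T_j\right]. \tag{2}
$$

The random class orders implement the random pairing of classes. Both the support and the query examples are mixed, and adaptation takes place on the mixed support set.

**Definition 1 (scale-stable learners).** *A class is scale-stable if $\ell_\theta(ux)\ge\frac12\ell_\theta(x)$ for all $\theta$, $x$ and $u\in(0,1]$. It has width at most $m$ if each $\ell_\theta$ depends on $x$ only through a linear map $A_\theta x\in\mathbb R^m$.*

Suppose the logit $g$ of the correct class is positively homogeneous in the episode. Then both $\mathbf 1\{g\le0\}$ and $1/(1+e^g)$ are scale-stable. This covers ProtoNet with any bias-free ReLU embedding. It also covers a learned bias-free ReLU network whose head is adapted from zero by one logistic gradient step.

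MAML with any initialization and any number of inner steps is scale-stable if its first block is a linear map followed by exact batch normalization on episode statistics. In that case, rescaling the episode changes no output at any parameter value.

**Definition 2 (Gaussian and log-concave episodes).** *Episodes are Gaussian, respectively log-concave, if $Q$ is a mean-zero Gaussian, respectively log-concave, distribution. Its covariance is arbitrary and may be singular.*

For example, let each input be a class center plus noise, with i.i.d. centers and independent i.i.d. noise. If both laws are centered Gaussian, or both are centered log-concave, then so is $Q$.

Replacing $\lambda$ by $1-\lambda$ with probability $1/2$ does not change (2). We use this symmetrized law everywhere except in Theorem 2, and set

$$F_\theta(x,x')=\mathbb E_\lambda\,\ell_\theta(\lambda x+(1-\lambda)x').$$

For a symmetric kernel $k$ and independent $X,X'\sim Q$, write

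$$\mu(k)=\mathbb E\,k(X,X'),\qquad v(k)=\mathbb E\big[(\mathbb E[k(X,X')\mid X])^2\big].$$

The following lemma uses neither definition above.

**Lemma 1.** *For any task distribution, with probability at least $1-\delta$, every $\theta$ and every symmetric kernel $0\le k\le F_\theta$ satisfy*

$$
\widehat L(\theta)\ge\mu(k)-C\sqrt{\Gamma\left(\frac{v(k)}n+\frac{\mu(k)}{n^2}\right)}. \tag{3}
$$

*In particular, if $\sup_x\mathbb E\,k(x,X')\le\Delta$, then*

$$
\mu(k)\le2\widehat L(\theta)+C\Gamma\left(\frac\Delta n+\frac1{n^2}\right). \tag{4}
$$

The choice of $k$ carries no complexity cost. We may therefore discard, separately for each learner, the parent episodes that account for too much of its loss.

## 4 Theoretical Analysis

We first treat general learners, including gradient-based ones, and then sharpen the result for the linear ProtoNet. All proofs are in Appendix A.

### 4.1 Gradient-Based and General Meta-Learners

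**Theorem 1.** *For a scale-stable class, the following hold with probability at least $1-\delta$, simultaneously for all $\theta$.*

*(a) If episodes are Gaussian, then*

$$
\mathcal R(\theta)\le C(\log n)\,\widehat L(\theta)+C(\log n)^{3/2}\left(\frac{\Gamma}{n}\right)^2 .
$$

*(b) If episodes are log-concave, the class has width at most $m$, and $n\ge C_m\Gamma$, then*

$$
\mathcal R(\theta)\le C_m\left(\widehat L(\theta)+\frac{\Gamma}{n^2}\right).
$$

Neither bound involves $N$, a norm constraint or a Taylor approximation. For Gaussian episodes and a scale-invariant loss, $\mathbb E\widehat L(\theta)=\mathcal R(\theta)$. Thus, if some learner has risk at most $\varepsilon$, Markov's inequality and part (a) show that $\widetilde O(D/\sqrt\varepsilon)$ tasks give every MLTI minimizer risk $\widetilde O(\varepsilon)$, with probability $0.9$. At bounded width, part (b) has the additive term that $n^2$ independent tasks would give.

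**Remark 1.** Exact Gaussianity or log-concavity is unnecessary. Suppose $Q_1,\dots,Q_L$ are of the required type, $Q_l\le KQ$ for each $l$, and $Q\le\frac KL\sum_lQ_l$. Then Theorem 1 holds with constants that also depend on $K$. This includes finite mixtures and bounded changes of density.

We next return to the model behind (1). As in the task-level step of its proof, the hidden layer is fixed and the class is indexed by a single head $\phi$. Let $(h,y)$ be the hidden feature and the label in $\{\pm1\}$ of a random example from a random task. Suppose $\Sigma=\mathbb E hh^\top$ has rank at most $R$. Define

$$\|\phi\|_\Sigma^2=\phi^\top\Sigma\phi,\qquad \Phi_B=\{\phi:|\phi^\top h|\le B\text{ a.s.}\},\qquad l(u)=\log(1+e^{-u}),\qquad\psi=l''.$$

Let $\mathcal R_{\log}$ and $\widehat{\mathcal R}_{\log}$ be the population and training averages of $l(y\phi^\top h)$. Let $\widehat L_{\log}$ be the average, as in (2), of $l\big(y_i\phi^\top(\lambda h_i+(1-\lambda)h_j)\big)$.

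**Theorem 2.** *Put $\Lambda=\log(e/\delta)$. Each of the following holds with probability at least $1-\delta$.*

*(a) For fixed $s>0$, all $\phi\in\Phi_B$ with $\|\phi\|_\Sigma\le s$ satisfy*

$$|\widehat{\mathcal R}_{\log}(\phi)-\mathcal R_{\log}(\phi)|\le Cs\sqrt{\frac{R+\Lambda}n}+\frac{CB\Lambda}n .$$

*(b) If $\mathbb Eh=0$ and $\bar\lambda=\mathbb E\lambda$, all $\phi\in\Phi_B$ satisfy*

$$\mathcal R_{\log}(\bar\lambda\phi)\le\widehat L_{\log}(\phi)+C_B\frac{R+\Lambda}n .$$

The class in (1) is defined by $\mathbb E[\psi(\phi^\top h)]\,\|\phi\|_\Sigma^2\le\gamma$. For bounded heads, part (a) always applies to it with $s=\sqrt{\gamma/\psi(B)}$. Retentiveness states that $(\mathbb E\psi(\phi^\top h))^2\ge\rho\min\{1,\|\phi\|_\Sigma^2\}$, and it allows $s=\min\{\kappa,B\}$. So part (a) strengthens (1), while part (b) gives a faster rate for the exact loss. Unlike Theorem 1, this result needs only standard localization arguments.

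### 4.2 Metric-Based Meta-Learners

Consider the binary ProtoNet with embedding $x\mapsto\theta^\top x$, which is the model of the second theorem of Yao, Zhang and Finn. Let $r_\Sigma\ge1$ be the rank of $\mathbb Exx^\top$, and let $c_1,c_2$ be the support means in input space. Since the class order is random, we may take the query $x$ from class 1. Its logit is

$$g_\theta=ab,\qquad a=\theta^\top(c_1-c_2),\qquad b=\theta^\top(2x-c_1-c_2).$$

We retain the factor $a$, which their simplified loss omits. Set $\tau=0$ for the loss $\mathbf 1\{g_\theta\le0\}$ and $\tau=1$ for the loss $1/(1+e^{g_\theta})$. Define $\sigma_\pm\ge0$ and $\omega$ by

$$\sigma_\pm^2=\tfrac12\left(\sqrt{\mathbb Ea^2\,\mathbb Eb^2}\pm\mathbb Eab\right),\qquad \omega(\theta)=\min\left\{1,\frac{\tau+\sigma_-}{\sigma_+}\right\},$$

with $\omega=1$ if $\sigma_+=0$. Since $b-a=2\theta^\top(x-c_1)$ is a within-class residual, $\omega$ acts as a noise-to-signal ratio. The next lemma shows that MLTI penalizes this ratio directly.

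**Lemma 2.** *Suppose episodes are log-concave. Then $c\,\omega(\theta)\le\mathcal R(\theta)\le C\omega(\theta)$ and $\mathbb E\widehat L(\theta)\le C\omega(\theta)$ for every $\theta$. If $n\ge C(r_\Sigma+\log(1/\delta))$, then with probability at least $1-\delta$, $\widehat L(\theta)\ge c\,\omega(\theta)$ for all $\theta$.*

**Theorem 3.** *(a) Suppose episodes are log-concave and $n\ge C(r_\Sigma+\log(1/\delta))$. For either loss, with probability at least $1-\delta$,*

$$\mathcal R(\theta)\le C\,\widehat L(\theta)\qquad\text{for all }\theta.$$

*For each fixed $\theta^*$, with probability at least $1-2\delta$, every $\hat\theta$ with $\widehat L(\hat\theta)\le\widehat L(\theta^*)$ satisfies $\mathcal R(\hat\theta)\le C\mathcal R(\theta^*)/\delta$.*

*(b) Suppose episodes are Gaussian, $\tau=0$ and $\min\{\alpha,\beta\}>1/2$. Put $\Gamma=r_\Sigma\log n+\log(1/\delta)$. With probability at least $1-\delta$,*

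$$\mathcal R(\theta)-\widehat L(\theta)\le C\,\mathcal R(\theta)\sqrt{\frac\Gamma n}+C\frac{\sqrt{\mathcal R(\theta)\,\Gamma}}n\qquad\text{for all }\theta.$$

By part (a), $O(r_\Sigma)$ tasks suffice, with constant probability, to come within a constant factor of the best risk, however small it is. Part (b) has leading constant one, like (1). Its $n^{-1/2}$ term is multiplied by the risk itself, in place of $\kappa$.

## 5 Related Work

Bound (1) builds on the analysis of Mixup by Zhang et al. (2021) and of MetaMix by Yao et al. (2021). Later analyses of task interpolation use a similar regularization and Rademacher argument (Lee et al., 2022; Liu et al., 2025). Rates of order $1/n$ at small training error follow from relative deviation bounds (Vapnik and Chervonenkis, 1974), and Zakerinia and Lampert (2025) prove meta-learning bounds of order $1/n+1/N$ in that regime. We know of no earlier bound for task augmentation that goes below $1/n$. The closest separation is that of Oh and Yun (2023), between exact Mixup and ordinary training of a linear classifier on a single task with two Gaussian classes. Theorem 1 concerns unseen tasks and arbitrary scale-stable classes.

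Our proofs borrow several ideas. Clémençon et al. (2008) use the small variance of the projection of a U-statistic to obtain rates up to $1/n$. Lower tails for a single nonnegative kernel are due to Janson (1990), and Bachmann and Peccati (2016) treat the Poisson setting. Lemma 1 makes such a bound uniform through a classical ghost-sample argument. Passing to a convenient minorant follows the small-ball method (Mendelson, 2015). The growth of sums of large sets in Gaussian space is an established theme, recently studied by Song (2026); we derive the weighted form we need from Borell (1985). The population estimate in Lemma 2 adapts the comparison between disagreement and angle of Balcan and Long (2013).

## 6 Comparisons and Lower Bounds

We now answer three questions. **Q1:** Does ordinary meta-training satisfy Theorem 3(a)? **Q2:** Can mixing within individual tasks achieve Theorem 1? **Q3:** Can the term $(D/n)^2$ be improved?

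**Theorem 4.** *Let $1\le D\le n$ be integers. Each statement below holds with probability at least $1/2$, for some binary one-shot problem with a scale-invariant zero-one loss and a learner of zero risk.*

*(a) With log-concave episodes, some linear ProtoNet on $\mathbb R^2$ is correct on every episode of every training task and has risk at least $1/(2048n)$.*

*(b) With Gaussian episodes and a class of $2^D$ learners of width at most $9$, some learner has risk at least $D/(8n)$. Yet it agrees with the zero-risk learner on every episode whose examples lie in the linear span of a single training task.*

*(c) With Gaussian episodes and a class of $2^D$ learners, some learner has $\widehat L=0$ and risk at least $D^2/(256n^2)$.*

A class of $2^D$ functions has pseudo-dimension at most $D$, so all three answers are negative. In problem (a), Theorem 3 gives every MLTI minimizer zero risk from a constant number of tasks, with high probability. In problem (b), no objective based on mixing inputs within a task can distinguish the two learners. By contrast, every MLTI minimizer has risk $O(D\log n/n^2)$ once $n\ge CD\log n$. These lower bounds concern the worst minimizer of each objective, matching the uniform form of the upper bounds. They are not minimax bounds over all algorithms.

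## 7 Conclusion

For scale-stable learners on Gaussian episodes, task interpolation replaces the optimistic rate $D/n$ by its square, and this is tight up to logarithms. Stronger conclusions hold for narrow learners on log-concave episodes. The bounds below $1/n$ are one-sided, concern bounded losses, and are most useful when the MLTI training loss is small. We do not treat mixing at a layer that is itself being learned.

## A Proofs

### A.1 Results Used

Write $\bar\Phi$ for the standard normal upper tail.

**(F1) Covering** (Haussler, 1995). A $[0,1]$-valued class of pseudo-dimension at most $D$ has an internal $L_1$ cover of radius $\eta\in(0,1]$ and size at most $e(D+1)(2e/\eta)^D$, under any probability measure.

**(F2) Lower tails** (Janson, 1990). Let $S$ contain the elements of a finite set independently. Let $Y=\sum_Aw_A\mathbf 1\{A\subseteq S\}$, where the sets $A$ are nonempty and $w_A\ge0$. Put

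$$\Xi=\sum_{A\cap A'\ne\emptyset}w_Aw_{A'}\,\mathbb P(A\cup A'\subseteq S),$$

summing over ordered pairs, including $A=A'$. Then $\mathbb P(Y<\mathbb EY-\sqrt{2t\,\Xi})\le e^{-t}$. This weighted form follows from the usual one by repeating sets, rescaling and taking limits.

**(F3) Noise stability** (Borell, 1985). Let $U,V$ be jointly Gaussian standard vectors with cross-covariance $\varrho I$, where $0\le\varrho<1$. If $f,g$ take values in $[0,1]$ and have Gaussian means at most $\bar\Phi(t),\bar\Phi(s)$, then

$$\mathbb Ef(U)g(V)\le\mathbb P(U_1>t,\ V_1>s).$$

The version for functions follows from that for sets by adding one coordinate to randomize $f$ and another to randomize $g$.

**(F4) Log-concave densities** (Lovász and Vempala, 2007; Klivans et al., 2009). Products and linear images of log-concave laws are log-concave. An isotropic log-concave density $p$ on $\mathbb R^m$ satisfies

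$$c_m\mathbf 1\{|z|\le1/9\}\le p(z)\le C_me^{-|z|/C_m}.$$

**(F5) Empirical processes** (Boucheron et al., 2013). Let $T$ be the supremum, over a class, of the absolute deviation of an average of $n$ i.i.d. terms. For indicators of VC dimension $d$, $\mathbb ET\le C\sqrt{d/n}$. For functions with $|f|\le B$ and $\mathbb Ef^2\le s^2$, Talagrand's inequality gives $T\le2\mathbb ET+C(s\sqrt{u/n}+Bu/n)$ with probability at least $1-e^{-u}$.

### A.2 Proof of Lemma 1

Let $M=n^8$. Draw $M$ independent tasks and an independent uniform $n$-subset $S\subset[M]$. We use the tasks in $S$ as the training sample.

All matrices below are symmetric and $M\times M$, with zero diagonal and entries in $[0,1]$. They are compared entrywise. For such a matrix $K$ and for $t\ge1$, define

$$K(S)=\frac1{n^2}\sum_{i,j\in S}K_{ij},\qquad \mu_K=\frac1{M^2}\sum_{i,j}K_{ij},\qquad v_K=\frac1{M^3}\sum_i\Big(\sum_jK_{ij}\Big)^2,$$

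$$W_K=\frac{4\mu_K}{n^2}+\frac{8v_K}n,\qquad\Psi(K)=\mu_K-\sqrt{tW_K}.$$

*Step 1: one matrix.* Let $S'$ contain each index independently with probability $n/M$. Apply (F2) to $Y=n^2K(S')/2$, which has mean $n^2\mu_K/2$. Identical pairs contribute at most $n^2\mu_K/2$ to $\Xi$. Pairs sharing exactly one index contribute at most $n^3v_K$. Hence $\mathbb P(K(S')<\Psi(K))\le e^{-t}$.

This event is decreasing in $S'$. Also $\mathbb P(|S'|\le n)\ge1/2$, because an integer binomial mean is a median. Conditioning on $|S'|$ therefore gives

$$\mathbb P\big(K(S)<\Psi(K)\big)\le2e^{-t}. \tag{5}$$

*Step 2: all learners and minorants.* Condition on the $M$ tasks. For $i\ne j$, set $F^\theta_{ij}=\mathbb E[F_\theta(X_i,X_j)\mid\mathcal T_i,\mathcal T_j]$, so that $\widehat L(\theta)\ge F^\theta(S)$.

Apply (F1) with radius $M^{-3}$ to the law of an interpolated episode from a uniform pair of distinct tasks. Two losses within this distance have matrices within $1/M$ entrywise. Add $1/M$ to the off-diagonal entries of each covering matrix and truncate at one. This gives at most

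$$\mathcal N=e(D+1)(2eM^3)^D$$

matrices $\bar F$, such that each $\theta$ has one with $F^\theta\le\bar F\le F^\theta+2/M$.

For each $\bar F$, choose $K^*$ maximizing $\Psi$ on the compact set $\{K:K\le\bar F\}$. These choices do not depend on $S$. Apply (5) to each $K^*$. With probability at least $1-2\mathcal Ne^{-t}$, every $\theta$ and every $K\le F^\theta$ then satisfy

$$\widehat L(\theta)\ge\bar F(S)-\frac2M\ge K^*(S)-\frac2M\ge\Psi(K)-\frac2M. \tag{6}$$

*Step 3: passing to the population.* Let $\mathcal B$ be the event, determined by the training tasks, that some $\theta$ and some symmetric $0\le k\le F_\theta$ satisfy

$$\widehat L(\theta)<\mu-\sqrt{32t\left(\mu/n^2+v/n\right)}-n^{-2}, \tag{7}$$

where $\mu=\mu(k)$ and $v=v(k)$. Condition on $S$ and on training tasks in $\mathcal B$, and fix such a pair $(\theta,k)$.

For distinct $i,j\notin S$, let $K_{ij}=\mathbb E[k(X_i,X_j)\mid\mathcal T_i,\mathcal T_j]$. Set the other entries to zero, so that $K\le F^\theta$. The tasks outside $S$ are still i.i.d., and

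$$\mu-\frac{2n+1}M\le\mathbb E\mu_K\le\mu,\qquad\operatorname{Var}\mu_K\le\frac1M,\qquad\mathbb Ev_K\le v+\frac\mu M.$$

The variance bound holds because changing one task changes $\mu_K$ by at most $2/M$. For the last bound, expand the square. Jensen's inequality gives $\mathbb EK_{ij}K_{ij'}\le v$ for $j\ne j'$, and $\mathbb EK_{ij}^2\le\mu$.

It follows that $\mathbb EW_K\le8(\mu/n^2+v/n)$. By the inequalities of Chebyshev and Markov, with conditional probability at least $1/2$ we have both

$$\mu_K\ge\mu-\frac{2n+1}M-\frac2{\sqrt M}\qquad\text{and}\qquad W_K\le32\left(\frac\mu{n^2}+\frac vn\right).$$

Since $(2n+3)/M+2/\sqrt M\le n^{-2}$, these inequalities and (7) contradict (6). Thus $\mathbb P(\mathcal B)\le4\mathcal Ne^{-t}$. Choose $t=\log(4\mathcal N/\delta)\le C\Gamma$.

It remains to remove the term $n^{-2}$ in (7). If $\mu\ge n^{-2}$, this term is at most $\sqrt\mu/n$ and can be absorbed. Otherwise $\mu\le\sqrt\mu/n$, and (3) is trivial. This proves (3). Inequality (4) follows from $v\le\Delta\mu$ and the arithmetic–geometric mean inequality. ∎

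### A.3 Proof of Theorem 1

Work on the event of Lemma 1 and fix $\theta$. If the relevant support has dimension zero, then $\widehat L(\theta)=\mathcal R(\theta)$ and there is nothing to prove.

**Part (a).** After restricting to the support and whitening, $X$ and $X'$ are standard Gaussian. Put $f=\ell_\theta/8$ and $\varepsilon=\mathbb Ef(X)$. The claim is immediate if $\varepsilon<n^{-2}$. Otherwise write $\varepsilon=\bar\Phi(t)$. Since $\bar\Phi(1)>1/8$, we have $t\ge1$, and also $t^2\le4\log n$.

Define $s_0$, $p$ and $s$ by

$$s_0=\sqrt{(t^2+1)/2},\qquad p=\bar\Phi(s_0)/3=\bar\Phi(s).$$

For $u\ge1$, $\bar\Phi(u)$ is within absolute constant factors of $e^{-u^2/2}/u$. Consequently,

$$\varepsilon\le Ctp^2. \tag{8}$$

Let $J=\{\lambda:|\lambda-\frac12|\le\frac1{4t}\}$ and $\pi_J=\mathbb P(\lambda\in J)\ge c/t$. Write $\nu=\sqrt{\lambda^2+(1-\lambda)^2}\le1$. For $\lambda\in J$ we have $\nu^2\le(1+t^{-2})/2$, that is, $\nu t\le s_0$.

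*Claim.* If $\mathbb P(X\notin A)\le p$ and $\lambda\in J$ is fixed, then

$$\mathbb E\left[f\left(\frac{\lambda X+(1-\lambda)X'}\nu\right)\mathbf 1_A(X)\mathbf 1_A(X')\right]\ge3p^2. \tag{9}$$

To prove this, take independent standard normals $G_1,G_2$ and set $G=(\lambda G_1+(1-\lambda)G_2)/\nu$. Use $\mathbf 1_A(X)\mathbf 1_A(X')\ge1-\mathbf 1_{A^c}(X)-\mathbf 1_{A^c}(X')$, and apply (F3) to each subtracted term. The left side of (9) is at least

$$
\begin{aligned}
&\mathbb P(G>t)-\mathbb P(G>t,\,G_1>s)-\mathbb P(G>t,\,G_2>s)\\
&\qquad=\mathbb P(G>t,\,G_1\le s,\,G_2\le s)-\mathbb P(G>t,\,G_1>s,\,G_2>s).
\end{aligned}
$$

If $G_1,G_2\in(s_0,s]$, then $G>s_0/\nu\ge t$. So the first probability on the last line is at least $(2p)^2$. The second is at most $p^2$, which proves the claim.

Now define

$$H(x,x')=\mathbb E\left[f\left(\frac{\lambda x+(1-\lambda)x'}\nu\right)\,\middle|\,\lambda\in J\right],\qquad A=\{x:\mathbb EH(x,X')\le\varepsilon/p\}.$$

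The kernel $H$ is symmetric and has mean $\varepsilon$. Markov's inequality gives $\mathbb P(X\notin A)\le p$. Take

$$k(x,x')=\pi_JH(x,x')\mathbf 1_A(x)\mathbf 1_A(x').$$

Scale stability gives $\ell_\theta(\nu z)\ge f(z)$, so $k\le F_\theta$. By (9), $\mu(k)\ge3\pi_Jp^2$. By the definition of $A$ and (8), we may use $\Delta=C\pi_Jtp$ in (4). Dividing that inequality by $\pi_J$ yields

$$3p^2\le Ct\,\widehat L(\theta)+\frac{Ct\Gamma p}n+\frac{Ct\Gamma}{n^2}.$$

The middle term is at most $p^2+Ct^2\Gamma^2/n^2$. Using (8) again,

$$\mathcal R(\theta)=8\varepsilon\le Ct^2\widehat L(\theta)+Ct^3\Gamma^2/n^2 .$$

Since $t^2\le4\log n$, part (a) follows.

**Part (b).** Whiten $A_\theta X$ on its support. We obtain an isotropic log-concave vector $\zeta\in\mathbb R^d$, with $d\le m$, that is linear in $X$ and satisfies $\ell_\theta(X)=\varphi(\zeta)$ for a scale-stable function $\varphi$.

Let $V(r)=\int_{|z|\le r}\varphi(z)\,dz$ and $V_0=V(1/72)$. Scale stability and a change of variables give $V(r)\le2(72r)^dV_0$ for $r\ge1/72$. By (F4),

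$$\mathcal R(\theta)\le C_m\sum_{j\ge1}e^{-(j-1)/C_m}V(j)\le C_mV_0 .$$

Choose the symmetric minorant

$$k(x,x')=\mathbf 1\{|\zeta|,|\zeta'|\le\tfrac19\}\;\mathbb E_\lambda\left[\mathbf 1\{\tfrac14\le\lambda\le\tfrac34\}\,\varphi(\lambda\zeta+(1-\lambda)\zeta')\right].$$

For fixed $\zeta$ and $\lambda$, substitute $w=\lambda\zeta+(1-\lambda)\zeta'$. The Jacobian factor $(1-\lambda)^{-d}$ lies in $[1,4^m]$. Since $|w|\le1/9$, the upper density bound gives

$$\mathbb Ek(x,X')\le C_mV(1/9)\le C_mV_0.$$

Conversely, $|\zeta|,|w|\le1/72$ implies $|\zeta'|\le1/9$. The lower density bound therefore gives $\mu(k)\ge c_mV_0$. Now (4) reads

$$c_mV_0\le2\widehat L(\theta)+C_m\Gamma V_0/n+C\Gamma/n^2 .$$

When $n\ge C_m\Gamma$ with a sufficiently large constant, the middle term can be absorbed on the left. This proves (b). ∎

**Proof of Remark 1.** Construct $k$ as above for $Q_l$. Multiply it by $w(x)w(x')$, where $w=dQ_l/d(KQ)\le1$. The result is still a minorant of $F_\theta$. Under $Q$, its mean is the former mean divided by $K^2$, and the former $\Delta$ may be divided by $K$. Hence (4) holds for $Q_l$, with $K^2\widehat L$ and $K^2\Gamma$ in place of $\widehat L$ and $\Gamma$. The preceding arguments bound the risk under each $Q_l$, and $\mathcal R$ is at most $K$ times the average of these risks. ∎

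### A.4 Proof of Theorem 2

For the moment, allow $\lambda$ to have any law on $[0,1]$. Let $T_s$ be the supremum of $|\widehat L_{\log}-\mathbb E\widehat L_{\log}|$ over $\phi\in\Phi_B$ with $\|\phi\|_\Sigma\le s$.

By Hoeffding's representation, $\widehat L_{\log}$ is an average, over permutations of the tasks, of means over $n'=\lfloor n/2\rfloor$ disjoint pairs. Consider one such mean. The mixed feature $\tilde h$ satisfies $\mathbb E\tilde h\tilde h^\top\preceq\Sigma$ by convexity. Since $l$ is 1-Lipschitz, each summand minus $\log2$ is bounded by $B$ and has second moment at most $s^2$.

Let $\epsilon_i$ be independent random signs. Jensen's inequality, symmetrization and contraction bound the expected uniform deviation of this mean by

$$4s\,\mathbb E\Big|\frac1{n'}\sum_{i\le n'}\epsilon_i\Sigma^{\dagger/2}\tilde h_i\Big|\le4s\sqrt{R/n'}.$$

Integrating the tail in (F5) shows that, for $u\ge1$, the $L_u$ norm of this deviation is at most $C(s\sqrt{(R+u)/n}+Bu/n)$. The triangle inequality gives the same bound for $T_s$. By Markov's inequality, with probability at least $1-e^{-u}$,

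$$T_s\le C\left(s\sqrt{(R+u)/n}+Bu/n\right). \tag{10}$$

Taking $\lambda\equiv1$ and $u=\Lambda$ proves (a).

For (b), condition on the first example $(h,y)$. The mixed margin lies in $[-B,B]$, has mean $\bar\lambda y\phi^\top h$, and has variance at least $\mathbb E(1-\lambda)^2\|\phi\|_\Sigma^2$. Since $l''\ge\psi(B)$ on this interval,

$$\mathbb E\widehat L_{\log}(\phi)\ge\mathcal R_{\log}(\bar\lambda\phi)+c_B\|\phi\|_\Sigma^2 .$$

Apply (10) with $s_j=2^j\sqrt{(R+\Lambda)/n}$ and $u_j=\Lambda+j$, for all $j\ge0$. The failure probabilities sum to less than $\delta$. If $\|\phi\|_\Sigma\le s_0$, the claim follows at once. If $s_{j-1}<\|\phi\|_\Sigma\le s_j$, then

$$\mathcal R_{\log}(\bar\lambda\phi)-\widehat L_{\log}(\phi)\le\left[C2^j\sqrt{1+j}+CB(1+j)-c_B4^{j-1}\right]s_0^2 .$$

The bracket is bounded above uniformly in $j$. ∎

### A.5 Proof of Lemma 2

Append to each episode an independent $G\sim N(0,I_2)$, which the loss ignores. The vector $V=(c_1-c_2,\ 2x-c_1-c_2,\ G)$ is centered and log-concave. Its support spans a space of dimension between $2$ and $2r_\Sigma+2$.

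Choose a two-dimensional space of linear forms on that span containing $a$ and $b$. Diagonalize the quadratic form $ab$ in an $L_2$-orthonormal basis $\zeta_1,\zeta_2$ of this space. Its eigenvalues are $\sigma_+^2$ and $-\sigma_-^2$. Thus $\zeta$ is isotropic and log-concave, and

$$g_\theta=\sigma_+^2\zeta_1^2-\sigma_-^2\zeta_2^2 .$$

This identity holds on the whole span, and so also for interpolated episodes.

*Population bounds.* Suppose $\sigma_+>0$. For fixed $\zeta_2$, the integral of the loss over $\zeta_1\in\mathbb R$ is at most

$$\frac{2\sigma_-|\zeta_2|+\sqrt\pi\,\tau}{\sigma_+}.$$

For $\tau=1$, this uses $1/(1+e^g)\le\min\{1,e^{-g}\}$ and $u^2-w^2\ge(|u|-|w|)^2$ for $|u|\ge|w|$. Now (F4) and $\ell_\theta\le1$ give $\mathcal R\le C\omega$. For fixed $\lambda$, an interpolated $\zeta$ is an isotropic log-concave vector multiplied by $\nu\in[2^{-1/2},1]$. The same calculation gives $\mathbb E\widehat L\le C\omega$. Both bounds are trivial if $\sigma_+=0$.

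Put $r=1/30$ and

$$E=\{|\zeta_1|\le r\omega/3,\ r\le\zeta_2\le2r\}.$$

Since $\sigma_+\omega\le\tau+\sigma_-$, on $E$ we have

$$g_\theta\le r^2(\tau+\sigma_-)^2/9-r^2\sigma_-^2\le\tau.$$

Either loss is therefore at least $1/4$ on $E$. The set $E$ lies in the disc of radius $1/9$ and has area $2r^2\omega/3$. By (F4), $\mathcal R\ge c\,\omega$.

*Empirical bound.* Consider the squares

$$S_\pm=\{\pm\zeta_1\in[r,2r],\ \zeta_2\in[r,2r]\}.$$

By (F4), each has probability at least an absolute constant $c_0$. Let $p_i^\pm=\mathbb P(\zeta\in S_\pm\mid\mathcal T_i)$.

For every $\theta$, these events are intersections of four halfspaces in $V$, a class of VC dimension $O(r_\Sigma)$. By Jensen's inequality and (F5), the expected uniform deviation of $n^{-1}\sum_ip_i^\pm$ is at most $C\sqrt{r_\Sigma/n}$. Changing one task changes this deviation by at most $1/n$. The bounded differences inequality and the assumption on $n$ therefore give, with probability at least $1-\delta$,

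$$\frac1n\sum_ip_i^\pm\ge\frac{c_0}2\qquad\text{for all }\theta\text{ and both signs}.$$

Take $\zeta\in S_+$ and $\zeta'\in S_-$. The first coordinate of $\lambda\zeta+(1-\lambda)\zeta'$ vanishes at some $\lambda_0\in[1/3,2/3]$ and has slope at most $4r$ in $\lambda$. The second coordinate stays in $[r,2r]$. So the mixture lies in $E$ whenever $|\lambda-\lambda_0|\le\omega/12$, an event of probability at least $c\,\omega$. Consequently,

$$\widehat L(\theta)\ge\frac{c\,\omega}{n^2}\sum_{i\ne j}p_i^+p_j^-\ge c\,\omega\left(\frac{c_0^2}4-\frac1n\right)\ge c'\omega .\qquad∎$$

### A.6 Proof of Theorem 3

Part (a) follows from Lemma 2, together with Markov's inequality applied to $\widehat L(\theta^*)$.

For (b), the loss on each episode is determined by the signs of two linear forms in $r_\Sigma$ effective parameters. Counting the cells of a hyperplane arrangement gives $D=O(r_\Sigma)$. Apply (3) with $k=F_\theta$. Gaussianity and scale invariance give $\mu(k)=\mathcal R(\theta)$. By Lemma 2, it suffices to prove $v(k)\le C\omega^2$.

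This is trivial if $\omega=1$. Otherwise the error region is $A=\{|\zeta_1|\le\omega|\zeta_2|\}$. For fixed $\lambda$, let $q_\lambda(x)=\mathbb E\,\ell_\theta(\lambda x+(1-\lambda)X')$. Then

$$\mathbb Eq_\lambda(X)^2=\mathbb P(\xi\in A,\ \xi'\in A),$$

where $\xi,\xi'$ are standard planar Gaussians with cross-covariance $\varrho I$ and $\varrho=\lambda^2/\nu^2$.

Since $1-\varrho^2\ge(1-\lambda)^2$, the pair $(\xi_1,\xi_1')$ has density at most $1/(2\pi(1-\lambda))$. It is independent of $(\xi_2,\xi_2')$. Hence

$$\mathbb Eq_\lambda(X)^2\le\frac{4\omega^2\,\mathbb E|\xi_2\xi_2'|}{2\pi(1-\lambda)}\le\frac{\omega^2}{1-\lambda}.$$

Minkowski's inequality gives $\sqrt{v(k)}\le\omega\,\mathbb E(1-\lambda)^{-1/2}$. This expectation is finite because $\min\{\alpha,\beta\}>1/2$. ∎

### A.7 Proof of Theorem 4

**Part (a).** An example of class $y$ is $(z_y,\xi)$. The two centers $z_1,z_2$ and the noise $\xi$ of each example are independent and uniform on $[-1,1]$. The learner $(1,0)$ has zero risk.

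Take $\theta=(1,\eta)$ with $\eta=1/(8n)$. It is correct on every episode of a task with $|z_1-z_2|>4\eta$. We have $\mathbb P(|z_1-z_2|\le u)=u-u^2/4$ for $u\le2$. So all training tasks have this property with probability at least $1/2$.

On a fresh episode, $\theta$ errs if $|z_1-z_2|\le\eta/2$, the noises of the query and the class-2 support example lie in $[1/2,1]$, and the noise of the class-1 support example lies in $[-1,-1/2]$. This event has probability at least $(\eta/4)/64=1/(2048n)$.

**Part (b).** Let all examples of class $y$ equal $z_y$, where $z_1,z_2$ are independent $N(0,I_3)$ vectors. Episodes lie in $\mathbb R^9$, and the nearest-prototype rule has zero risk.

Choose disjoint sets $A_1,\dots,A_D$ of planes through the origin, each containing $\operatorname{span}(z_1,z_2)$ with probability $1/(4n)$. For $I\subseteq[D]$, learner $I$ reverses the nearest-prototype answer exactly when the support examples span a plane in $\bigcup_{l\in I}A_l$. Its loss is scale-invariant, and its risk is $|I|/(4n)$.

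The expected number of sets hit by the training tasks is at most $D/4$. With probability at least $1/2$, the set $I$ of missed indices thus has size at least $D/2$. Two vectors in the span of one training task either span that same plane or span no plane. On such episodes, learner $I$ never reverses its answer.

**Part (c).** Put $L=2^D-1$ and $q=D/(8n)$, and choose $t$ with $2\bar\Phi(t)=q$. Again let each class be a single point, now drawn from $N(0,\frac12I_{L+d})$. The difference of the support points is a standard Gaussian vector $(u,w)\in\mathbb R^L\times\mathbb R^d$.

The class consists of the nearest-prototype rule and $L$ further learners. Learner $l$ reverses that rule when

$$|u_l|>\sqrt2\,t(1+\eta)\,|w|/\sqrt d .$$

As $d\to\infty$ and $\eta\to0$, its risk tends to $2\bar\Phi(\sqrt2t)\ge2\bar\Phi(t)^2=q^2/2$. Fix a small $\eta>0$ and then a large $d$, so that the risk is at least $q^2/4=D^2/(256n^2)$.

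By the law of large numbers, we may also choose $d$ so that the matrix with columns $w_1,\dots,w_n$ has smallest singular value at least $\sqrt d/(1+\eta)$, with probability at least $0.95$. On this event, every cross-task mixture has $|w|\ge\sqrt{d/2}/(1+\eta)$. Its reversal threshold is therefore at least $t$.

For each $l$, the event $\max_i|u_{i,l}|\le t$ has probability $(1-q)^n\ge e^{-D/4}$. These events are independent of each other and of the $w_i$. Since $Le^{-D/4}\ge e^{-1/4}$, at least one occurs with probability at least $1-\exp(-e^{-1/4})>0.54$.

For such an $l$, every mixture has $|u_l|\le t$, so no answer is reversed. Hence some learner $l$ has $\widehat L=0$ with probability at least $0.95\cdot0.54>1/2$. ∎
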